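# Cut or Join: A Short Proof That Deduce-First PC Is Correct

Claude

*Autonomous unpublished manuscript*

**Abstract**

The DF-PC algorithm of Kim and Lee [2026] learns a causal graph while skipping conditional independence tests whose outcomes it can deduce. Its existing correctness proof justifies three deduction rules through five graphoid-type axioms, and then appeals to the correctness of PC-stable. We give a simpler proof that uses neither the axioms nor that theorem. The three rules are cases of one fact: among three particular dependence statements, it never happens that exactly one is true. This fact follows by cutting or joining walks at a single node. We obtain all three theorems of Kim and Lee at full strength: soundness of deduction, soundness and completeness of DF-PC, and the bounds on the number of tests. Only the classical final step from a pattern to its CPDAG is cited rather than proved.

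## 1 INTRODUCTION

Causal discovery seeks the graph behind a joint distribution. Constraint-based methods, of which the PC algorithm [Spirtes et al., 2000] is the standard example, find this graph through conditional independence tests (CITs). Tests with large conditioning sets are unreliable, so it pays to infer their outcomes from smaller ones.

Kim et al. [2024] gave two rules for inferring dependence in this way. Kim and Lee [2026] added a rule for independence and placed all three in front of the tester in PC-stable [Colombo and Maathuis, 2014]. Their main theorem says that the resulting algorithm, DF-PC, is sound and complete under an oracle tester. However, its proof passes through several layers: the axioms satisfied by d-separation, a derivation for each rule, an analysis of the recursion, and the theory of PC-stable.

Two other lines of work suggest a shorter route. One describes d-separation by walks instead of paths [Shachter, 1998, Koster, 2002]. In this language, Lauritzen and Sadeghi [2018, Theorem 1] verify the graphoid axioms by cutting walks, and Sadeghi [2017, Proposition 2] verifies weak transitivity by joining them; see also Meek and Sadeghi [2026]. The other line is algebraic. Boege et al. [2019, Theorem 2.4] express the gaussoid axioms as the requirement that certain trinomials never have exactly one nonzero term.

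We borrow the two walk operations from the first line and the form of our key lemma from the second. As a fact about d-separation, that lemma is not new. Our observation is that a single trinomial condition is all that the deduction in DF-PC uses, and that proving it directly removes the axiomatic layer.

**Motivating example** Take the graph with edges $X\to W$, $Y\to W$ and $W\to Z$. Both $X$ and $Y$ are connected to $Z$. Joining the two connections gives the walk $X\to W\to Z\leftarrow W\leftarrow Y$, whose only collider is $Z$. It therefore connects $X$ and $Y$ given $Z$. Had the junction been a non-collider, the walk would have connected them without conditioning. In either case one of the two queries about $X$ and $Y$ yields dependence.

**Contributions** First, we replace the axioms and the three derivations by one lemma with a two-case proof. Second, we prove soundness and completeness of DF-PC directly from this lemma and the definition of an open walk. Finally, we recover the bounds on the number of CITs, replacing the two linked inductions of the best-case analysis by one observation.

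## 2 PRELIMINARIES

**Notations** Let $\mathcal G$ be a directed acyclic graph (DAG) on a set $\mathbf V$ of $m\ge2$ variables, with maximum degree $\Delta$. We write $\mathrm{pa}(X)$ for the parents of $X$, and count each node among its own descendants. A query $CI(X;Y\mid\mathbf S)$ consists of distinct $X,Y$ and a set $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$. A path is *d-connecting* given $\mathbf S$ if its inner non-colliders lie outside $\mathbf S$ and each of its colliders has a descendant in $\mathbf S$.

**Assumptions** As in Kim and Lee [2026], $(\mathcal G,P)$ is a faithful Bayesian network. Thus $X\not\perp\!\!\!\perp Y\mid\mathbf S$ holds in $P$ exactly when some path d-connects $X$ and $Y$ given $\mathbf S$. The tester is an oracle for $P$. These assumptions apply to every statement below.

**Open Walks** A *walk* traverses edges in either direction and may repeat nodes and edges. An inner visit to $W$ is a *collider* if it has the form $\to W\leftarrow$. A walk is **$\mathbf S$-open** if every inner visit satisfies

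$$\text{the visit is a collider}\iff\text{the visited node is in }\mathbf S.\tag{1}$$

Subwalks and reversals of open walks are open. The following standard reformulation of d-separation [Koster, 2002] is proved in Appendix A:

$$X\not\perp\!\!\!\perp Y\mid\mathbf S\iff\text{there is an }\mathbf S\text{-open walk from }X\text{ to }Y.\tag{2}$$

**Patterns** A triple $X-Z-Y$ is *unshielded* if $X$ and $Y$ are nonadjacent. The *pattern* of $\mathcal G$ is its skeleton with the unshielded colliders oriented. Two DAGs are Markov equivalent exactly when they have the same pattern [Verma and Pearl, 1990].

*Meek's rules* turn $A-B$ into $A\to B$ in three situations:

- $C\to A$ for some $C$ nonadjacent to $B$;
- $A\to C\to B$ for some $C$;
- $A-C\to B$ and $A-D\to B$ for some distinct nonadjacent $C,D$.

Applying these rules exhaustively to the pattern of $\mathcal G$ yields its CPDAG, whose arrows are exactly those shared by all DAGs with that pattern [Meek, 1995, Theorems 2 and 3]. This result concerns only the last step of DF-PC, and the existing proof relies on it too.

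## 3 REVISITING DEDUCE-FIRST PC

### 3.1 THE ALGORITHM

We restate Algorithms 2–4 of Kim and Lee [2026]. A cache stores a label IND, DEP or UNKNOWN for each query handled so far. It is *sound* if all its IND and DEP labels are true. Queries are symmetric in $X$ and $Y$, and no CIT is executed twice. The original count of $\binom m2$ marginal tests uses the same convention.

To label $CI(X;Y\mid\mathbf S\cup\{Z\})$, the algorithm consults three *premises* and applies the following rules.

| Rule | $CI(X;Y\mid\mathbf S)$ | $CI(X;Z\mid\mathbf S)$ and $CI(Y;Z\mid\mathbf S)$ | Conclusion |
|---|---|---|---|
| D1 | DEP | at least one IND | DEP |
| D2 | IND | both DEP | DEP |
| I | IND | at least one IND | IND |

**DEDUCE-HELPER$(X,Y,\mathbf Z)$.** For each $Z\in\mathbf Z$, set $\mathbf S=\mathbf Z\setminus\{Z\}$ and look up the three premises. Compute any missing label by a recursive call and store it. Return DEP as soon as D1 or D2 applies. If the loop ends, return IND if rule I applied for some $Z$, and UNKNOWN otherwise.

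**DEDUCE$(X,Y,\mathbf Z)$.** Call the helper and return its answer, unless that answer is UNKNOWN. In that case return the outcome of the CIT.

**DF-PC.** Begin with an empty cache and the complete undirected graph. Let $\mathrm{adj}$ denote adjacency in this working graph.

1. Run levels $k=0,\dots,m-2$. At level $k$, for each ordered adjacent pair $(X,Y)$, go through the $k$-element sets $\mathbf S\subseteq\mathrm{adj}(X)\setminus\{Y\}$. Call DEDUCE$(X,Y,\mathbf S)$ and store the answer, moving to the next pair at the first IND. At the end of the level, delete each edge that received IND and keep a separating set found for it.
2. Orient each unshielded triple $X-Z-Y$ as a collider if $Z$ is outside the set kept for $X,Y$.
3. Apply Meek's rules exhaustively.

### 3.2 THE LAYERS OF THE EXISTING PROOF

Kim and Lee take D1 and D2 from Kim et al. [2024]. Axiomatically, D1 comes from contraction and decomposition, and D2 is weak transitivity. They derive rule I from composition and weak union. Each of these five properties needs its own proof, and four of them concern sets of variables, although DF-PC only asks about pairs.

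Two inductions then handle the recursion and the sequence of calls. Recovery of the graph is delegated to Colombo and Maathuis [2014], and the bound on the last level to Kalisch and Bühlmann [2007]. Two further inductions give the best case.

## 4 THE CUT-OR-JOIN PROOF

We first state the one property of d-separation that deduction needs, and then the guarantees that follow from it. Appendix B contains the complete proofs.

### 4.1 FROM THREE RULES TO ONE LEMMA

Fix distinct $X,Y,Z$ outside $\mathbf S$. Writing $[\,\cdot\,]\in\{0,1\}$ for a truth value, put

$$
\begin{aligned}
a&=[\,X\not\perp\!\!\!\perp Y\mid\mathbf S\,],\\
b&=[\,X\not\perp\!\!\!\perp Y\mid\mathbf S\cup\{Z\}\,],\\
c&=[\,(X\not\perp\!\!\!\perp Z\mid\mathbf S)\text{ and }(Y\not\perp\!\!\!\perp Z\mid\mathbf S)\,].
\end{aligned}
$$

**Lemma 1** (Never exactly one)**.** $a+b+c\ne1$.

It follows that

$$a+c\le1\implies b=a+c.\tag{3}$$

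Rules D1, D2 and I are precisely the cases $(a,c)=(1,0)$, $(0,1)$ and $(0,0)$ of (3).

**Remark 1.** For a regular Gaussian distribution, $a$, $b$ and $c$ record which terms are nonzero in the partial covariance identity

$$\sigma_{XY\mid\mathbf S}=\sigma_{XY\mid\mathbf S\cup\{Z\}}+\sigma_{XZ\mid\mathbf S}\,\sigma_{YZ\mid\mathbf S}/\sigma_{ZZ\mid\mathbf S}.$$

Up to normalization, this is one of the trinomials of Boege et al. [2019]. Deriving Lemma 1 from it would require the deeper theorem that every DAG has a faithful Gaussian distribution. Our proof uses only (1) and (2).

### 4.2 ILLUSTRATIVE EXAMPLE

Let $\mathbf V=\{X,Y,Z\}$ and $\mathbf S=\emptyset$. All five triples permitted by Lemma 1 occur.

| Graph | $(a,b,c)$ | How $b$ is obtained |
|---|---|---|
| no edges | $(0,0,0)$ | rule I |
| $X\to Y$, with $Z$ isolated | $(1,1,0)$ | rule D1 |
| $X\to Z\leftarrow Y$ | $(0,1,1)$ | rule D2 |
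| $X\to Z\to Y$ | $(1,0,1)$ | CIT |
| any complete DAG | $(1,1,1)$ | CIT |

The last two rows share their premises but differ in $b$. So once the three premises are known, the rules fail only when those premises do not determine the answer.

### 4.3 THEORETICAL GUARANTEES

The theorems are numbered as in Kim and Lee [2026], with Theorem 2 the main one.

**Theorem 1** (Deduction is sound)**.** *Started on any query with any sound cache, DEDUCE halts, returns the true label, and leaves the cache sound.*

**Theorem 2** (DF-PC is sound and complete)**.** *Steps 1 and 2 of DF-PC produce the pattern of $\mathcal G$, and the final output is the CPDAG of $\mathcal G$.*

**Theorem 3** (Number of tests)**.** *DF-PC performs at least $\binom m2$ and at most $m^{\Delta+2}$ CITs. On the collider hub, whose only edges lead from $m-1$ leaves into one node, it performs just the $\binom m2$ marginal CITs.*

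**Remark 2.** The best case has a short explanation. Any three nodes of the collider hub include two leaves, and two leaves are independent given any other leaves. One premise is therefore always IND, so some rule always applies.

## 5 CONCLUSION

The guarantees of DF-PC follow from the single condition (1). Applied to the node being added to the conditioning set, it gives all three deduction rules. Applied to a parent set it gives the skeleton, and applied to a two-edge walk it gives the unshielded colliders. Like the original theorems, these results concern an oracle tester.

## A WALKS AND PATHS

For completeness we include the standard argument for (2); compare Koster [2002] and Lauritzen and Sadeghi [2018, Lemma 2]. Readers who define d-separation by walks can skip it.

*From a path to a walk.* Take a d-connecting path. At each collider $W\notin\mathbf S$, insert a shortest directed path from $W$ to $\mathbf S$, followed by its reverse. The turning point is a collider in $\mathbf S$. All other visits on this detour, including both visits to $W$, are non-colliders outside $\mathbf S$. The resulting walk is open.

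*From a walk to a path.* Call a walk *admissible* if its inner non-colliders lie outside $\mathbf S$ and its colliders have descendants in $\mathbf S$. Open walks are admissible, so we may take a shortest admissible walk from $X$ to $Y$. It visits each endpoint once. Suppose it visits some $W$ twice, and delete the segment between the two visits. Only the merged visit needs checking.

- If it is a non-collider, one of its edges points away from $W$. One of the old visits was then a non-collider, so $W\notin\mathbf S$.
- If it is a collider, the first old visit was entered by an arrow into $W$. By acyclicity, the deleted segment has a step against an arrow. Its first such step starts at a collider that is a descendant of $W$. Hence $W$ has a descendant in $\mathbf S$.

The shorter walk is thus admissible, a contradiction. So the shortest admissible walk is a d-connecting path. □

## B OMITTED PROOFS

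**Lemma 1** (Never exactly one)**.** $a+b+c\ne1$.

*Proof.* At every node other than $Z$, condition (1) is the same for $\mathbf S$ and for $\mathbf S\cup\{Z\}$.

**Cut ($c=0$).** Suppose a walk from $X$ to $Y$ is open for either set and visits $Z$. Its part up to the first visit to $Z$ and its part from the last visit are then both $\mathbf S$-open, contradicting $c=0$. So all such walks avoid $Z$ and are open for both sets. Hence $a=b$, and the sum is even.

**Join ($c=1$).** Take $\mathbf S$-open walks from $X$ to $Z$ and from $Y$ to $Z$, stop each at its first visit to $Z$, and join them there. The result is $(\mathbf S\cup\{Z\})$-open if the junction is a collider, and $\mathbf S$-open otherwise. Hence $a+b\ge1$, and the sum is at least two. □

**Theorem 1** (Deduction is sound)**.** *Started on any query with any sound cache, DEDUCE halts, returns the true label, and leaves the cache sound.*

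*Proof.* The loops are finite and each recursive call shrinks the conditioning set, so DEDUCE halts with IND or DEP. Suppose a false label is ever produced, and consider the first. It does not come from the oracle, so it comes from a rule applied to earlier labels, which are true. This contradicts (3). □

**Theorem 2** (DF-PC is sound and complete)**.** *Steps 1 and 2 of DF-PC produce the pattern of $\mathcal G$, and the final output is the CPDAG of $\mathcal G$.*

*Proof.* The cache starts empty, so by Theorem 1 every answer of DEDUCE is true. What remains is the classical argument for PC [Spirtes et al., 2000], which we give in terms of (1).

**Skeleton.** An edge of $\mathcal G$ is an open walk for every conditioning set, so it is never deleted.

Now let $X,Y$ be nonadjacent in $\mathcal G$, named so that $Y$ is not a descendant of $X$. Any walk from $X$ to $Y$ has a first step against an arrow. If this is the initial step, it arrives at an inner non-collider in $\mathrm{pa}(X)$. Otherwise it starts at a collider that is a descendant of $X$, and so lies outside $\mathrm{pa}(X)$. Both cases violate (1), so $X\perp\!\!\!\perp Y\mid\mathrm{pa}(X)$.

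We always have $\mathrm{pa}(X)\subseteq\mathrm{adj}(X)\setminus\{Y\}$. The search therefore reaches this set unless it finds another separating set first. Hence $X-Y$ is deleted by the end of level $|\mathrm{pa}(X)|\le\min(\Delta,m-2)$.

**Colliders.** Let $X-Z-Y$ be unshielded, and let $\mathbf S$ be the set kept for $X,Y$. The walk $X,Z,Y$ is not $\mathbf S$-open, so (1) fails at $Z$. That is, $Z$ is a collider exactly when $Z\notin\mathbf S$, which is the criterion of Step 2.

Steps 1 and 2 thus produce the pattern, and Step 3 turns it into the CPDAG by Meek's theorem (Section 2). □

**Theorem 3** (Number of tests)**.** *DF-PC performs at least $\binom m2$ and at most $m^{\Delta+2}$ CITs. On the collider hub, whose only edges lead from $m-1$ leaves into one node, it performs just the $\binom m2$ marginal CITs.*

*Proof.* **Upper bound.** By the preceding proof, the working graph is the true skeleton after level $\min(\Delta,m-2)$, so no query is made above level $\Delta$. Each query costs at most one CIT. The total is at most

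$$m(m-1)\sum_{k=0}^{\Delta}\binom{m-2}{k}\le m^{\Delta+2}.$$

**Lower bound.** No rule applies to an empty conditioning set, so level 0 tests all $\binom m2$ pairs.

**Collider hub.** Every walk between two leaves passes through the hub as a collider, so two leaves are independent given any set of other leaves. After level 0, each leaf is therefore adjacent only to the hub. All later conditioning sets consist of leaves, including those in recursive calls, which only shrink the set.

Suppose the helper returns UNKNOWN after level 0, and consider the first time it does so. The conditioning set of that call is nonempty, because all marginal queries are cached. Pick any $Z$ in it. The three premises are labelled IND or DEP by the choice of the call, and these labels are true by Theorem 1. Two of $X,Y,Z$ are leaves, so one premise is IND. Then D1, D2 or I applies, a contradiction. Hence no CIT is performed after level 0, and the output is exact by Theorem 2. □
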